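# Accelerating Constrained Sampling for All Targets at Once: A Universal Skew-Symmetric Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-reflected non-reversible Langevin dynamics samples $\mu\propto e^{-f}$ on a compact set $K\subset\mathbb R^d$ with the help of an extra drift $-J\nabla f$. Wang, Tu, Wang and Zhu showed that this drift can only improve the large deviation rate and the asymptotic variance when the skew-symmetric field $J$ is divergence-free and annihilates the boundary normal. They built such fields from $K$ alone. We ask whether a field chosen from $K$ alone can, at large strength, match every field tailored to the target. In dimension three it cannot, and in every dimension $d\ge4$ it can. For each $\beta<1/2$ we construct one explicit $C^\beta$ field for which, for every potential with Lipschitz gradient, the rate function, all asymptotic variances and the relaxation time converge to their best possible values. The proof rests on an interpolation inequality with polynomial loss that is uniform in the target. In dimension four roughness is necessary: no $C^{1,\alpha}$ field has this property.

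## 1 Introduction

Let $K\subset\mathbb R^d$ be compact, and suppose that we wish to draw samples from
$$\mu(dx)\propto e^{-f(x)}\,dx,\qquad x\in K. \tag{1.1}$$
A standard method is projected Langevin Monte Carlo (Bubeck et al., 2018), which discretizes *reflected Langevin dynamics* (RLD). Without constraints, a non-reversible drift is known to speed up convergence (Hwang et al., 2005; Rey-Bellet and Spiliopoulos, 2015a). Du et al. (2025) carried this idea over to constrained domains with *skew-reflected non-reversible Langevin dynamics* (SRNLD).

Wang et al. (2025) singled out the skew-symmetric fields with $\nabla\cdot J=0$ in $K$ and $J\mathbf n=0$ on $\partial K$, where $\mathbf n$ is the outward normal. We call such fields *admissible*. For them the reflection is normal, and SRNLD reads
$$dX_t=-(I+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t-\mathbf n(X_t)\,d\ell_t, \tag{1.2}$$
with $\ell_t$ the boundary local time. They proved that an admissible field never decreases the rate function of the empirical measure and never increases the asymptotic variance. Their examples are cross-product matrices placed on disjoint triples of coordinates; see also Ali et al. (2026). These examples are built from $K$ and make no reference to $f$. This suggests a question.

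> *Is anything lost by choosing $J$ before seeing the target? Or is there one admissible field $J_*$ such that, for every $f$, the dynamics with $sJ_*$ matches every other admissible choice as $s\to\infty$?*

Earlier work on the choice of the drift fixes the target first. Lelièvre et al. (2013) optimize a constant $J$ for a given Gaussian, and Zhu et al. (2026) also take discretization error into account. For a given drift, the limit of large strength is governed by its $H^1$ first integrals and eigenfunctions (Constantin et al., 2008; Franke et al., 2010; Duncan et al., 2016). If the drift conserves $f$ and averages over its level sets, the limit is a diffusion on the graph of their components (Rey-Bellet and Spiliopoulos, 2015b). These results describe the limit once the conserved functions are known. Christie et al. (2023) and Feng et al. (2026) construct drifts that make relaxation arbitrarily fast. Such drifts must cross the level sets of $f$, so they are not of the form $-J\nabla f$.

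We know of no earlier field $J$ for which the conserved functions of $J\nabla f$ are shown to be minimal for all $f$ at once. There are three difficulties.

1. **No genericity in $f$.** The target is chosen after the field, and it may be chosen to make the flow of $J\nabla f$ integrable.
2. **Rigidity.** In dimension three an admissible field always has a conserved function of its own. In dimension four a smooth nondegenerate one is a symplectic structure, which has integrable Hamiltonians in every Darboux chart.
3. **Sweeping.** A small, rapidly oscillating perturbation of $J$ is averaged out by the large-scale drift. The direction of that drift depends on $f$, so the perturbation cannot be aligned with it.

We use perturbations that oscillate on concentric spheres. A straight line is tangent to one of the spheres whatever its direction. At the point of tangency the oscillation is stationary, and the trajectory receives a kick much longer than the wavelength. A conserved function of finite energy must be nearly constant in the direction of the kick. When $d\ge4$ these directions span the tangent space of the level set of $f$.

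That roughness helps mixing and destroys Sobolev regularity is familiar from shear flows (Galeati and Gubinelli, 2021) and transport equations (Alberti et al., 2019). Our arrangement of the spheres is a single-scale version of a dense forest (Solomon and Weiss, 2016).

In Section 2 we construct $J_*$ and prove the main inequality (Theorem 1). We deduce that $J_*$ is asymptotically optimal for every target (Theorem 2). We then show that this fails for all fields in dimension three, for all $C^{1,\alpha}$ fields in dimension four, and for the fields of Wang et al. (2025) in every dimension (Theorem 3). Section 3 treats a truncated normal distribution, and Section 4 concludes. Appendix A lists notation and Appendix B proves the technical lemmas.

## 2 Main Results

We write $\|v\|_{\rm Lip}$ for the supremum norm of $v$ plus its Lipschitz constant.

**Assumption 1 (Domain and target).** $K$ is the closure of a bounded connected open set $K^\circ\subset\mathbb R^d$, $d\ge2$, with Lipschitz boundary. A *target* is a function $f:K\to\mathbb R$ with $\|\nabla f\|_{\rm Lip}\le L$ for some $L<\infty$.

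No convexity is assumed, and $f$ may have degenerate critical points. Polytopes and the unsmoothed $\ell_1$ ball are allowed.

**Assumption 2 (Admissible field).** $J$ is Hölder continuous on $K$, $J^\top=-J$, and
$$\int_K J\nabla\varphi\,dx=0\qquad\text{for all }\varphi\in C^1(\mathbb R^d). \tag{2.1}$$

For $J\in C^1$, (2.1) says that $\nabla\cdot J=0$ and $J\mathbf n=0$. Thus we keep Assumptions 2 and 3 of Wang et al. (2025) and relax only their regularity assumption.

### 2.1 Preliminaries: Conserved Functions

Put $b_J=-J\nabla f$. For smooth $F$ and $\varphi$, skew-symmetry gives $J\nabla F\cdot\nabla\varphi=\sum_i(J\nabla(F\partial_i\varphi))_i$. By (2.1) and approximation with $F=e^{-f}$,
$$\int_K b_J\cdot\nabla\varphi\,d\mu=0\qquad\text{for all }\varphi\in W^{1,1}(K). \tag{2.2}$$
The generator $\mathcal L_J$ of (1.2) is the operator on $L^2(\mu)$ defined by
$$\langle-\mathcal L_Ju,v\rangle_\mu=\langle\nabla u,\nabla v\rangle_\mu-\langle b_J\cdot\nabla u,v\rangle_\mu,\qquad v\in H^1(K). \tag{2.3}$$
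The last term is antisymmetric by (2.2). Hence on the mean-zero space $L^2_0(\mu)$ the semigroup satisfies $\|P_t^J\|\le e^{-\lambda_0t}$, where $\lambda_0>0$ is the spectral gap of RLD.

We use three measures of performance. The first is the *rate function*. If $d\nu=u^2d\mu$ is a probability measure with $0\le u\in H^1$, let
$$I_J(\nu)=\|\nabla u\|_\mu^2+\sup_{\varphi\in C^1}\int_K\big(b_J\cdot\nabla\varphi-|\nabla\varphi|^2\big)\,d\nu, \tag{2.4}$$
and let $I_J(\nu)=\infty$ for all other $\nu$. This is the formula of Wang et al. (2025, Theorem 1 and Proposition 2); see Remark 1 for rough fields. The other two are the *asymptotic variance* of a real $g\in L_0^2(\mu)$ and the *relaxation time*:
$$\sigma_{g,J}^2=2\langle g,(-\mathcal L_J)^{-1}g\rangle_\mu,\qquad t_{\rm rel}(J)=\int_0^\infty\|P_t^J\|_{L_0^2(\mu)\to L^2_0(\mu)}\,dt .$$

All three are controlled by the spaces
$$\mathcal N_{J,f}=\{u\in H^1:\ b_J\cdot\nabla u=0\text{ a.e.}\},\qquad \mathcal N_f=\{u\in H^1:\ \nabla f\wedge\nabla u=0\text{ a.e.}\}.$$
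Away from critical points, the elements of $\mathcal N_f$ are locally functions of $f$.

For a triple $\tau$ of coordinates, let $v_\tau\in\mathbb R^3$ be the corresponding part of $v\in\mathbb R^d$. Define the skew-symmetric matrix $[v]_\tau$ by
$$[v]_\tau\,q\cdot p=\det(v_\tau,q_\tau,p_\tau).$$
This is the cross-product block of Wang et al. (2025). Since the curl of a gradient vanishes, $[\nabla\psi]_\tau$ is admissible for every $\psi\in C_c^\infty(K^\circ)$.

**Lemma 1 (Equality case).**

(a) *Let $d\nu=u^2d\mu$ be as in (2.4). Then $I_{sJ}(\nu)-I_0(\nu)=s^2(I_J(\nu)-I_0(\nu))\ge0$, and $I_J(\nu)=I_0(\nu)$ if and only if $u\in\mathcal N_{J,f}$.*

(b) *$\mathcal N_f\subset\mathcal N_{J,f}$ for every admissible $J$. If $d\ge3$, then $\mathcal N_f$ is the intersection of the $\mathcal N_{J,f}$ over smooth admissible $J$.*

*Proof.* (a) Rescaling $\varphi$ gives the identity. It also shows that the supremum in (2.4) vanishes exactly when $\int b_J\cdot\nabla\varphi\,d\nu=0$ for all $\varphi$. By (2.2) this means $u\,b_J\cdot\nabla u=0$, and $\nabla u=0$ a.e. on $\{u=0\}$.

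(b) The inclusion follows from skew-symmetry. For the converse take $J=[\nabla\psi]_\tau$, where $\tau$ consists of $i_1,i_2,i_3$ and $\psi=x_{i_3}$ on a given ball compactly contained in $K^\circ$. On that ball $b_J\cdot\nabla u=\pm(\partial_{i_1}f\,\partial_{i_2}u-\partial_{i_2}f\,\partial_{i_1}u)$. ∎

**Definition 1.** An admissible field $J$ is *universal* if $\mathcal N_{J,f}=\mathcal N_f$ for every target $f$.

By Lemma 1, for $d\ge3$ a field is universal exactly when it strictly increases the rate function at every pair $(f,\nu)$ at which some admissible field does.

### 2.2 Construction of $J_*(x)$

Fix $d\ge4$, $\beta\in(0,1/2)$ and an integer $Q\ge20/(1/2-\beta)$, so that $Q>40$. Generation $j\ge1$ has parameters
$$n_j=2^{Q^j},\qquad \rho_j=n_j^{-10},\qquad k_j=n_{j+1},\qquad a_j=n_jk_j^{-1/2}.$$
It also has a *type* $(\tau_j,i_j)$, consisting of a triple and a coordinate. The types run cyclically through all $M=d\binom d3$ possibilities.

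Choose $\kappa\in\mathbb R^{d-1}$ with $1,\kappa_1,\dots,\kappa_{d-1}$ linearly independent over $\mathbb Q$, and set
$$\Lambda_1=\{20\,(l,\ l^2\kappa+p):\ l\in\mathbb Z,\ p\in\mathbb Z^{d-1}\}.$$
Let $\Lambda_i$ be obtained by exchanging coordinates $1$ and $i$. The *bricks* $\rho_j(c+[-10,10]^d)$, $c\in\Lambda_{i_j}$, tile $\mathbb R^d$ in staggered layers.

Let $\chi_j\in C_c^\infty((-10,10)^d)$ equal $1$ on the *inner cube* $[-10+1/n_j,10-1/n_j]^d$, with $|\nabla^m\chi_j|\le Cn_j^m$ for $m\le2$. On each brick contained in $K^\circ$ define
$$\psi_j(x)=\frac{a_j\rho_j}{k_j}\,\chi_j(z)\sin\frac{k_j|z|^2}{2},\qquad z=\frac{x}{\rho_j}-c,$$
and put $\psi_j=0$ elsewhere. On the inner cube, $\nabla\psi_j=a_j\cos(k_j|z|^2/2)\,z$. Our field is
$$J_*=\sum_{j\ge1}[\nabla\psi_j]_{\tau_j}. \tag{2.5}$$
Each brick carries a copy of the field that Wang et al. (2025) use for the ball, multiplied by a radial oscillation.

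We have $\|\nabla\psi_j\|_\infty\le Ca_j\le Cn_j^{-19}$ and $\|\nabla^2\psi_j\|_\infty\le Ca_jk_j/\rho_j\le Ck_j$. By interpolation,
$$\|\nabla\psi_j\|_{C^\beta}\le Ca_j(k_j/\rho_j)^\beta\le Cn_j^{6-Q(1/2-\beta)}\le C/n_j .$$
So (2.5) converges in $C^\beta$, and $J_*$ is admissible.

From now on, constants $C$ and the meaning of "large" and "small" depend only on $K$, $\beta$ and $L$. Write
$$S_\tau=[\nabla f]_\tau,\qquad b=b_{J_*}=\sum_{l\ge1}S_{\tau_l}\nabla\psi_l,\qquad b^{(j)}=\sum_{l\le j}S_{\tau_l}\nabla\psi_l .$$
Each $b^{(j)}$ is Lipschitz and divergence-free, and
$$\|b^{(j-1)}\|_{\rm Lip}\le Cn_j,\qquad \|b^{(j)}\|_{\rm Lip}\le Ck_j,\qquad\|b-b^{(j)}\|_\infty\le Ca_{j+1}\le Ck_j^{-19}. \tag{2.6}$$

The construction has two geometric properties. Lines transversal to the layers pass close to the centre of a brick, and the drift is rarely small.

**Lemma 2 (Lines meet centres).** *For each $r>0$ there is $T<\infty$ with the following property. If $z\in\mathbb R^d$ and $e$ is a unit vector with $|e_i|\ge1/(2\sqrt d)$, then $|z+te-c|\le r$ for some $c\in\Lambda_i$ and some $|t|\le T$.*

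**Lemma 3 (Small drift is rare).** *For large $j$,*
$$\big|\{x\in K:\ |(\nabla f(x))_{\tau_j}|\ge1/n_j,\ |b(x)|\le1/k_j\}\big|\le C/n_j .$$

The proofs are in Appendices B.1 and B.2.

### 2.3 Scattering by a Single Brick

After rescaling, the drift near the centre of a brick has the following form. Let $e$ and $y_0\perp e$ be unit vectors, and let $S_0$ be a skew-symmetric matrix. Write $z^\perp=z-(z\cdot e)e$ and $V_r=B(y_0-2e,r)$. On $B=B(0,8)$ consider a divergence-free field
$$F(z)=F_0(z)+Ak^{-1/2}\cos(k|z|^2/2)\,S(z)z, \tag{2.7}$$
where $S(z)$ is skew-symmetric and, for some $C_0$,
$$\|F_0-e\|_{\rm Lip}+\|S-S_0\|_{\rm Lip}\le C_0n^{-8},\qquad |S_0|\le C_0,\qquad n/C_0\le A\le n^2,\qquad k\ge n^{40}. \tag{2.8}$$
Let $\Phi_t$ and $\Phi^0_t$ be the flows of $F$ and $F_0$, and define the phase
$$\vartheta(z)=\frac k2\min_{0\le t\le4}|\Phi_t^0(z)|^2+\frac\pi4 .$$
In the next two lemmas $n$ is large, and all constants depend only on $C_0$ and $d$.

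**Lemma 4 (The kick).** *For $z,z'\in V_{1/2}$,*
$$\Phi_4(z)=\Phi^0_4(z)+\sqrt{2\pi}\,\frac Ak\cos\vartheta(z)\,S_0z^\perp+O(1/k), \tag{2.9}$$
$$\Phi^0_4(z')-\Phi^0_4(z)=z'-z+O(n^{-8}|z'-z|), \tag{2.10}$$
$$\frac{\vartheta(z')-\vartheta(z)}k=z^\perp\cdot(z'-z)+O\big(n^{-8}|z'-z|+|z'-z|^2\big). \tag{2.11}$$

The kick in (2.9) has size $A/k$ and changes sign over distances of order $1/k$. A function that is almost conserved must therefore be almost constant in its direction.

**Lemma 5 (One brick).** *Let $U$ be a smooth complex function on $\bar B$, let $\omega'\in\mathbb R$, and let $\zeta$ be Lipschitz with support in $V_{1/4}$. Then*
$$\Big|\int\zeta\,S_0z^\perp\cdot\nabla U\,dz\Big|\le C\|\zeta\|_{\rm Lip}\Big(n^{-3/4}\|\nabla U\|_{L^2(B)}+k\,\|F\cdot\nabla U-\mathrm i\omega'U\|_{L^2(B)}\Big).$$

The proofs are in Appendices B.3 and B.4.

### 2.4 Existence of a Universal Field

Let $H^{-1}$ be the dual of $H_0^1(K^\circ)$. For complex $u\in H^1(K)$ and $\omega\in\mathbb R$ put
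$$\mathcal R=\|b\cdot\nabla u-\mathrm i\omega u\|_{H^{-1}}.$$
The main result says that this one scalar quantity controls all the minors of $(\nabla f,\nabla u)$.

**Theorem 1 (A universal field).** *Let $d\ge4$ and $0<\beta<1/2$. There is $N=N(d,\beta)$ such that, for every target $f$, every Lipschitz real skew-symmetric field $\Xi$, and all $u\in H^1(K)$, $\omega\in\mathbb R$ and $\varepsilon\in(0,1]$,*
$$\Big|\int_K\Xi\nabla f\cdot\nabla u\,dx\Big|\le C\|\Xi\|_{\rm Lip}\big(\varepsilon\|\nabla u\|_2+\varepsilon^{-N}\mathcal R\big),\qquad C=C(K,\beta,L). \tag{2.12}$$
*Consequently every $H^1$ solution of $b\cdot\nabla u=\mathrm i\omega u$ lies in $\mathcal N_f$, and $J_*$ is universal.*

We first add up the contributions of the bricks of one generation.

**Proposition 1 (One generation).** *Let $j$ be large, and drop the index $j$ from $n,k,\rho,\tau,i$. Let $Y$ be a vector field supported in $K$, with $|Y|\le1$ and Lipschitz constant at most $n^2$. Suppose that on its support*
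$$\operatorname{dist}(x,\partial K)\ge\frac1n,\qquad|b|\ge\frac1n,\qquad|b_i|\ge\frac{|b|}{2\sqrt d},\qquad|Y\cdot b|\le\gamma|b|,$$
*where $b_i$ is the $i$-th coordinate of $b$. If $|\omega|\le n^5$, then*
$$\Big|\int_KS_\tau Y\cdot\nabla u\,dx\Big|\le C\big((\gamma+n^{-3/4})\|\nabla u\|_2+k^6\mathcal R\big).$$

*Proof.* *Step 1: Mollification.* Let a subscript $h$ denote mollification at scale $h=k^{-4}$, and let $K'=\{x\in K:\operatorname{dist}(x,\partial K)\ge1/(2n)\}$. On $K'$,
$$b^{(j)}\cdot\nabla u_h-\mathrm i\omega u_h=(b\cdot\nabla u-\mathrm i\omega u)_h+\big((b^{(j)}-b)\cdot\nabla u\big)_h+\big[b^{(j)}\cdot\nabla u_h-(b^{(j)}\cdot\nabla u)_h\big].$$
The bracket has $L^2$ norm at most $h\|b^{(j)}\|_{\rm Lip}\|\nabla u\|_2$. By (2.6),
$$\|b^{(j)}\cdot\nabla u_h-\mathrm i\omega u_h\|_{L^2(K')}\le C\big(k^4\mathcal R+k^{-3}\|\nabla u\|_2\big). \tag{2.13}$$
Moving the mollifier onto $S_\tau Y$ shows that replacing $u$ by $u_h$ changes the integral to be estimated by at most $Chn^2\|\nabla u\|_2$.

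*Step 2: Rescaling.* Let $r=1/(8d)$, take $T$ from Lemma 2, and put $B'=B(0,T+12)$. Fix $x_0\in\operatorname{supp}Y$. In the variable $z=(x-x_0)/\rho$ set
$$e=\frac{b(x_0)}{|b(x_0)|},\quad F=\frac{b^{(j)}}{|b(x_0)|},\quad F_0=\frac{b^{(j-1)}}{|b(x_0)|},\quad A=\frac n{|b(x_0)|},\quad\omega'=\frac{\rho\,\omega}{|b(x_0)|},$$
together with $S=S_\tau$, $S_0=S_\tau(x_0)$ and $U=u_h$.

By (2.6), the bounds (2.8) hold on $B'$. Moreover $|F-e|\le Cn^{-8}$ there, and $|\omega'|\le n^{-4}$. Every brick meeting $B'$ lies in $K^\circ$, so $F$ has the form (2.7) around its centre. Put
$$\mathcal E=n^{-3/4}\|\nabla U\|_{L^2(B')}+k\|F\cdot\nabla U-\mathrm i\omega'U\|_{L^2(B')}.$$
If $U_{B'}$ is the mean of $U$ over $B'$, the Poincaré inequality gives
$$\|\partial_eU-\mathrm i\omega'U_{B'}\|_{L^2(B')}\le C\mathcal E. \tag{2.14}$$

*Step 3: A local estimate.* We claim that for $y\perp e$ with $|y|\le1$, and $\zeta$ supported in $\bar B(0,r)$,
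$$\Big|\int\zeta\,S_0y\cdot\nabla U\,dz\Big|\le C\|\zeta\|_{\rm Lip}\,\mathcal E. \tag{2.15}$$
Let $y_1,\dots,y_{d-1}$ be an orthonormal basis of $e^\perp$. Lemma 2 gives brick centres $c_l$ and times $|t_l|\le T$ with $|-y_l+t_le-c_l|\le r$. For $|z|\le r$, the vector $(z-c_l)^\perp$ is within $2r$ of $y_l$. Hence
$$y=\sum_l\lambda_l(z)(z-c_l)^\perp$$
with coefficients bounded in $C^1(\bar B(0,r))$.

Put $\zeta_l=\zeta\lambda_l$ and $v_l(z)=S_0(z-c_l)^\perp$. The field $v_l$ is invariant under translations along $e$. It is divergence-free, because the product of a skew-symmetric and a symmetric matrix has trace zero. Therefore
$$H_l(t):=\int\zeta_l(z-te)\,v_l\cdot\nabla U\,dz=-\int U(z+te)\,v_l\cdot\nabla\zeta_l\,dz .$$
Since $\int v_l\cdot\nabla\zeta_l\,dz=0$, (2.14) gives $|H_l'(t)|\le C\|\zeta\|_{\rm Lip}\mathcal E$ for $|t|\le T+2$.

At $t=t_l-2$, the translate of $\zeta_l$ is supported in $B(c_l+y_l-2e,1/4)$. Lemma 5, centred at $c_l$, gives $|H_l(t_l-2)|\le C\|\zeta\|_{\rm Lip}\mathcal E$. The integral in (2.15) equals $\sum_lH_l(0)$, which proves the claim.

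*Step 4: Summation.* Take a nonnegative partition of unity $(\zeta_p)$, adapted to a cubic grid, with supports of diameter at most $r\rho$ and Lipschitz constants $O(1/\rho)$. Keep the indices $p$ for which there is a point $x_p\in\operatorname{supp}\zeta_p\cap\operatorname{supp}Y$. Let $y_p$ be the projection of $Y(x_p)$ onto $b(x_p)^\perp$. Then
$$\Big|S_\tau Y-\sum_p\zeta_pS_\tau(x_p)y_p\Big|\le C(\gamma+n^{-8}).$$
In the original variables, with $B_p=x_p+\rho B'$, (2.15) reads
$$\Big|\int\zeta_pS_\tau(x_p)y_p\cdot\nabla u_h\,dx\Big|\le C\rho^{d/2}\Big(n^{-3/4}\|\nabla u_h\|_{L^2(B_p)}+kn\|b^{(j)}\cdot\nabla u_h-\mathrm i\omega u_h\|_{L^2(B_p)}\Big).$$
There are $O(\rho^{-d})$ balls $B_p$. They lie in $K'$ and have bounded overlap. The Cauchy–Schwarz inequality and (2.13) finish the proof. ∎

*Proof of Theorem 1.* We may assume that $\|\Xi\|_{\rm Lip}=1$ and that $\varepsilon$ is small. Put $w=\Xi\nabla f$.

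*Step 1: Large frequencies.* Suppose $|\omega|\ge\varepsilon^{-5}$. Cutting off near $\partial K$ and mollifying at scale $\varepsilon^2$ gives $\tilde w\in C_c^\infty(K^\circ)$ with $\|w-\tilde w\|_2\le C\varepsilon$ and $\|\tilde w\|_{C^2}\le C\varepsilon^{-4}$. Then $|\int\tilde w\cdot\nabla u|\le C\varepsilon^{-4}\|u\|_{H^{-1}}$, while $|\omega|\,\|u\|_{H^{-1}}\le C\|\nabla u\|_2+\mathcal R$. This gives (2.12). From now on $|\omega|\le\varepsilon^{-5}$.

*Step 2: Linear algebra.* Fix $x\in K$ and a unit vector $e$. We claim that
$$w(x)=\sum_\tau S_\tau(x)y_\tau\qquad\text{for some }y_\tau\perp e\text{ with }|y_\tau|\le1. \tag{2.16}$$
Let $q=\nabla f(x)$ and $w=w(x)$, so that $w\perp q$ and $|w|\le|q|$. We may assume $q\ne0$.

Since $d\ge4$, there is a unit vector $y$ orthogonal to $e$, $q$ and $w$. This is the only place where $d\ge4$ is needed. By the Cauchy–Binet formula, for every $p\in\mathbb R^d$,
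$$\sum_\tau\det(q_\tau,y_\tau,w_\tau)\det(q_\tau,y_\tau,p_\tau)=\det\begin{pmatrix}|q|^2&0&q\cdot p\\0&1&y\cdot p\\0&0&w\cdot p\end{pmatrix}=|q|^2\,w\cdot p .$$
In this display the subscript $\tau$ denotes restriction to the triple. It follows that $w=\sum_\tau[q]_\tau(m_\tau y)$, where $m_\tau$ is $|q|^{-2}$ times the first determinant on the left. Since $|m_\tau|\le|w|/|q|\le1$, the vectors $m_\tau y$ satisfy (2.16).

*Step 3: Removing the set of small drift.* Let $j_0$ be the first index with $n_{j_0}\ge\varepsilon^{-2}$, and put $\delta=1/n_{j_0+M}$. If $|\nabla f(x)|\ge\varepsilon$, then $|(\nabla f(x))_\tau|\ge\varepsilon^2$ for some $\tau$. Lemma 3, applied for $j_0\le j<j_0+M$, shows that $\{|\nabla f|\ge\varepsilon,\ |b|\le\delta\}$ has measure at most $C\varepsilon^2$. Hence
$$\|w\|_{L^2(K\setminus G)}\le C\varepsilon,\qquad G=\{x\in K:\ |b(x)|>\delta,\ \operatorname{dist}(x,\partial K)>\delta\}.$$

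*Step 4: Distributing $w$ among the generations.* Put $\ell=\delta^{3/\beta}$. Take a nonnegative partition of unity $(\eta_p)$ with bounded overlap, supports of diameter at most $\ell$, and Lipschitz constants $O(1/\ell)$. Keep the indices $p$ for which there is a point $x_p\in G\cap\operatorname{supp}\eta_p$.

Let $e_p=b(x_p)/|b(x_p)|$, and choose a coordinate $i(p)$ in which $e_p$ has modulus at least $1/\sqrt d$. Let $y_{p,\tau}$ be given by (2.16) at $(x_p,e_p)$, and set
$$Y_{\tau,i}=\sum_{p:\,i(p)=i}\eta_p\,y_{p,\tau}.$$
By Step 3 and the Lipschitz continuity of $w$ and $S_\tau$,
$$\Big\|w-\sum_{\tau,i}S_\tau Y_{\tau,i}\Big\|_2\le C\varepsilon. \tag{2.17}$$

Since $b\in C^\beta$, we have $|b-b(x_p)|\le C\delta^3$ on $\operatorname{supp}\eta_p$. So $Y_{\tau,i}$ satisfies the hypotheses of Proposition 1, with $\gamma=C\delta^2$, for every generation of type $(\tau,i)$ with $n_j\ge1/\ell$.

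Each type occurs among the first $M$ generations with $n_j\ge1/\ell$. For these generations $n_j^{-3/4}\le\varepsilon$ and $|\omega|\le n_j^5$. Since $n_{j+1}=n_j^Q$, they also satisfy $k_j^6\le\varepsilon^{-N}$ with $N=36Q^{2M+2}/\beta$. Summing Proposition 1 over the types and using (2.17) proves (2.12).

Finally, suppose $\mathcal R=0$. Letting $\varepsilon\to0$ gives $\int\Xi\nabla f\cdot\nabla u\,dx=0$ for all $\Xi$, that is, $u\in\mathcal N_f$. ∎

### 2.5 Optimal Rate Function, Variance and Relaxation Time

The limiting quantities are those of RLD restricted to $\mathcal N_f$. Let $\bar I(\nu)=I_0(\nu)$ if $d\nu=u^2d\mu$ with $0\le u\in\mathcal N_f$, and $\bar I(\nu)=\infty$ otherwise. Let
$$\bar\sigma_g^2=2\sup_{v\in\mathcal N_f,\ \|\nabla v\|_\mu\le1}|\langle g,v\rangle_\mu|^2,\qquad\bar\lambda=\min_{0\ne v\in\mathcal N_f\cap L^2_0(\mu)}\frac{\|\nabla v\|_\mu^2}{\|v\|_\mu^2}.$$
Let $\Pi$ be the orthogonal projection onto the $L^2(\mu)$-closure of $\mathcal N_f$. Let $-\bar{\mathcal L}$ be the self-adjoint operator on that closure given by the form $\|\nabla v\|_\mu^2$ with domain $\mathcal N_f$, and put $\bar P_t=e^{t\bar{\mathcal L}}\Pi$.

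Call a Lipschitz skew-symmetric field $\Xi$ a *control field* if $\Xi\nabla f\cdot\mathbf n=0$ a.e. on $\partial K$. Put $g_\Xi=\nabla\cdot(\Xi\nabla f)$. Since $\Xi\nabla f\cdot\nabla f=0$,
$$\langle g_\Xi,v\rangle_\mu=-\int_K\Xi\nabla f\cdot\nabla v\,d\mu\qquad\text{for real }v\in H^1. \tag{2.18}$$
In particular $g_\Xi$ has mean zero, so it can serve as a control variate.

**Theorem 2 (Optimality for every target).** *Let $d\ge4$ and let $f$ be a target. Let $J$ be any admissible field, which may depend on $f$, $\nu$ and $g$. As $s\to\infty$:*

(a) *$I_{sJ_*}(\nu)\uparrow\bar I(\nu)\ge I_J(\nu)$ for every probability measure $\nu$ on $K$.*

(b) *$\sigma_{g,sJ_*}\to\bar\sigma_g\le\sigma_{g,J}$ for every $g\in L^2_0(\mu)$. More precisely, $\bar\sigma_g=\inf_\Xi\sigma_{g-g_\Xi,0}$, where $\Xi$ ranges over control fields. For each such $\Xi$ and all $s\ge1$,*
$$\sigma_{g,sJ_*}\le\sigma_{g-g_\Xi,0}+C\|\Xi\|_{\rm Lip}\,s^{-\theta},\qquad\theta=\frac1{2N+2}. \tag{2.19}$$

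(c) *$\|P_t^{sJ_*}-\bar P_t\|_{L^2(\mu)\to L^2(\mu)}\to0$ for every $t>0$, and $t_{\rm rel}(sJ_*)\to1/\bar\lambda\le t_{\rm rel}(J)$.*

The passage from Theorem 1 to these limits follows the principle of Constantin et al. (2008) and Duncan et al. (2016). We give the argument because our drift is not Lipschitz.

*Proof.* (a) This is Lemma 1 together with $\mathcal N_{J_*,f}=\mathcal N_f$.

(b) Let $\phi_J=(-\mathcal L_J)^{-1}g$. By (2.3), $\sigma^2_{g,J}=2\|\nabla\phi_J\|_\mu^2$, so $g\mapsto\sigma_{g,J}$ is a norm. Also $\|\nabla\phi_J\|^2_\mu=\langle g,\phi_J\rangle_\mu=\langle\nabla\phi_0,\nabla\phi_J\rangle_\mu$, so $\sigma_{g,J}\le\sigma_{g,0}$.

For $v\in\mathcal N_f$ the drift term in (2.3) vanishes by antisymmetry. Thus $\langle g,v\rangle_\mu=\langle\nabla\phi_J,\nabla v\rangle_\mu$, which gives $\bar\sigma_g\le\sigma_{g,J}$.

Equip the real mean-zero functions in $H^1$ with the inner product $\langle\nabla u,\nabla v\rangle_\mu$. By (2.18), the orthogonal complement of the subspace $\{(-\mathcal L_0)^{-1}g_\Xi\}$ consists of the mean-zero elements of $\mathcal N_f$. The distance from $\phi_0$ to this subspace is therefore $\bar\sigma_g/\sqrt2$. This is the formula for $\bar\sigma_g$.

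Now let $\phi=(-\mathcal L_{sJ_*})^{-1}g_\Xi$, with $\|\Xi\|_{\rm Lip}=1$. By (2.18), $\|\nabla\phi\|_\mu\le C$. Testing (2.3) with $e^f\varphi$ for $\varphi\in H_0^1$ gives $\|b\cdot\nabla\phi\|_{H^{-1}}\le C/s$. Apply (2.12) with $\omega=0$ to $\Xi$ multiplied by the density of $\mu$:
$$\sigma^2_{g_\Xi,sJ_*}=-2\int_K\Xi\nabla f\cdot\nabla\phi\,d\mu\le C(\varepsilon+\varepsilon^{-N}/s).$$
Take $\varepsilon=s^{-1/(N+1)}$. The triangle inequality gives (2.19), and the limit follows.

(c) We work on $L_0^2(\mu)$. Put
$$G_s=(\mathrm i\omega-\mathcal L_{sJ_*})^{-1},\qquad \bar G=(\mathrm i\omega-\bar{\mathcal L})^{-1}\Pi,\qquad D_s=G_s-\bar G .$$
We first show that $\sup_{\omega\in\mathbb R}\|D_s\|\to0$.

Take any $s_l\to\infty$, $\omega_l\in\mathbb R$ and $\|g_l\|_\mu\le1$. The functions $u_l=G_{s_l}(\omega_l)g_l$ and $u_l'=\bar G(\omega_l)g_l$ are bounded in $H^1$. Along a subsequence they converge, weakly in $H^1$ and strongly in $L^2$, to $u$ and $u'\in\mathcal N_f$. For all $v\in H^1$,
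$$\mathrm i\omega_l\langle u_l,v\rangle_\mu+\langle\nabla u_l,\nabla v\rangle_\mu-s_l\langle b\cdot\nabla u_l,v\rangle_\mu=\langle g_l,v\rangle_\mu .$$
If $u\ne0$, the choice $v=u$ shows that $\omega_l/s_l$ is bounded. Dividing by $s_l$ and passing to a further subsequence gives $b\cdot\nabla u=\mathrm i\omega u$ for some real $\omega$. By Theorem 1, $u\in\mathcal N_f$ in all cases.

Now take $v=u-u'\in\mathcal N_f$ and subtract the equation for $u_l'$:
$$\mathrm i\omega_l\langle u_l-u_l',v\rangle_\mu+\langle\nabla(u_l-u_l'),\nabla v\rangle_\mu=0 .$$
If $v\neq0$, then $\mathrm i\omega_l\to-\|\nabla v\|_\mu^2/\|v\|_\mu^2<0$, which is impossible. Hence $u=u'$, as required.

By Fourier inversion,
$$t^2\langle(P_t^{sJ_*}-\bar P_t)g,g'\rangle_\mu=\frac1\pi\int_{\mathbb R}e^{\mathrm i\omega t}\langle(G_s^3-\bar G^3)g,g'\rangle_\mu\,d\omega,$$
and $G_s^3-\bar G^3=G_sD_sG_s+D_s\bar GG_s+\bar G^2D_s$. Plancherel's theorem gives $\int\|G_sg\|_\mu^2\,d\omega\le\pi\|g\|_\mu^2/\lambda_0$, and the same bound holds for the adjoint of $G_s$. Also $\|\bar G\|^2\le(\omega^2+\lambda_0^2)^{-1}$. By Cauchy–Schwarz,
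$$t^2\|P_t^{sJ_*}-\bar P_t\|\le C\sup_\omega\|D_s\|\to0.$$
Dominated convergence now gives $t_{\rm rel}(sJ_*)\to1/\bar\lambda$. Finally, if $v$ is a real normalized minimizer for $\bar\lambda$, then (b) gives $t_{\rm rel}(J)\ge\sigma^2_{v,J}/2\ge\bar\sigma_v^2/2\ge1/\bar\lambda$. ∎

**Remark 1 (Smooth truncations and the large deviation principle).** The partial sums $J^{(j)}$ of (2.5) are smooth, admissible and independent of $f$. Choose $j(s)$ with $a_{j(s)+1}\le s^{-2}$. The drifts of $sJ_*$ and $sJ^{(j(s))}$ then differ by $O(1/s)$. The resolvents are bounded from $L^2_0$ to $H^1$ uniformly in the field and in $\omega$, so they also differ by $O(1/s)$. Hence the limits in (b) and (c) hold for this family of smooth fields too.

If $\partial K$ and $f$ are $C^{2,\alpha}$, the large deviation principle of Wang et al. (2025) applies to each $sJ^{(j)}$, and it passes to $sJ_*$. Indeed, the supremum in (2.4) converges uniformly in $\nu$ as $j\to\infty$. For the laws on $[0,t]$ of two reflected diffusions whose drifts differ by at most $\epsilon$, Girsanov's theorem and Hölder's inequality give $\mathbb P(E)\le\mathbb P'(E)^{1/p}e^{C_p\epsilon^2t}$. Use this in both directions, let $j\to\infty$, and then let $p\downarrow1$.

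### 2.6 Obstructions from Dimension and Smoothness

**Theorem 3 (Fields that are not universal).** *An admissible field $J$ is not universal in either of the following cases.*

(a) *There is a nonconstant $C^1$ function $\psi$ with $J\nabla\psi=0$ on some ball in $K^\circ$. This holds for every admissible field if $d\le3$, and for all the fields constructed in Wang et al. (2025). Universality then fails for an isotropic Gaussian target.*

(b) *$d=4$ and $J\in C^{1,\alpha}$ for some $\alpha\in(0,1)$. Universality then fails for a $C^{2,\alpha}$ target.*

*In particular, a universal field exists if and only if $d\ge4$.*

*Proof.* (a) Choose $x_1$ with $\nabla\psi(x_1)\ne0$, and $r>0$ such that $B(x_1,3r)$ lies in the ball. Choose $x_0\in B(x_1,r)$ such that $x_1-x_0$ and $\nabla\psi(x_1)$ are linearly independent. Let
$$f=|x-x_0|^2/2,\qquad u=\chi(f)\psi,$$
where $\chi$ is smooth, equals $1$ on $[0,r^2/2]$ and vanishes on $[r^2,\infty)$. Then $J\nabla f\cdot\nabla u=-\chi(f)\nabla f\cdot J\nabla\psi=0$, while $\nabla f\wedge\nabla u\ne0$ near $x_1$.

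If $d=2$, then (2.1) forces $J$ to be constant, and linear test functions show that $J=0$. If $d=3$, then $J$ is the cross product with a continuous vector field, which is curl-free by (2.1). On a ball this field is $\nabla\psi$ for some $\psi\in C^1$, and $J\nabla\psi=0$. If $\psi$ is constant, then $J$ vanishes on the ball and any nonconstant function will do. The fields of Wang et al. (2025) have the form $\sum_\tau s_\tau[\nabla\psi]_\tau$ with a single potential $\psi$, so they annihilate $\nabla\psi$.

(b) Define a 2-form $\Omega$ by $du\wedge dv\wedge\Omega=(J\nabla u\cdot\nabla v)\,dx$. It is $C^{1,\alpha}$, and it is closed by (2.1).

Suppose first that $\Omega$ has rank four at some interior point. We use the Darboux theorem with optimal regularity (Csató et al., 2012, Theorem 14.1): near a point where a closed $C^{1,\alpha}$ 2-form is nondegenerate, it takes the standard form in suitable $C^{2,\alpha}$ coordinates centred at that point. Thus $\Omega=dX_1\wedge dX_2+dX_3\wedge dX_4$.

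The functions $r_1=X_1^2+X_2^2$ and $r_2=X_3^2+X_4^2$ satisfy $dr_1\wedge dr_2\wedge\Omega=0$. Take $f\in C^{2,\alpha}(K)$ equal to $r_1+r_2$ near the point. Take $u=\chi(r_1+r_2)\,r_1$, extended by zero, where the cutoff $\chi$ has small support and equals $1$ near $0$. Then $u\in\mathcal N_{J,f}\setminus\mathcal N_f$.

Otherwise $J\equiv0$, or $\Omega$ has rank two on an open set. In the latter case $\ker\Omega$ is a $C^1$ plane field, and it is involutive because $d\Omega=0$. The Frobenius theorem gives a local $C^1$ function $\psi$ whose differential is nonzero and vanishes on $\ker\Omega$. Then $d\psi\wedge\Omega=0$, that is, $J\nabla\psi=0$. In both cases (a) applies. ∎

## 3 Example: Truncated Multivariate Normal Distribution

Let $d\ge4$, let $f=x^\top Hx/2$ with $H$ positive definite, and let $K=\{f\le R\}$. The sublevel-set field of Wang et al. (2025) with $\psi=R-f$ has $J\nabla f\equiv0$. At every strength it therefore gives RLD. Testing the Poincaré inequality with the slowest linear coordinate shows that
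$$t_{\rm rel}(0)\ge\frac{1-o(1)}{\lambda_{\min}(H)}\qquad\text{as }R\to\infty .$$

The field $J_*$ depends on $K$ only through the choice of the bricks that are kept. The level sets of $f$ are connected, so $\mathcal N_f$ consists of the $H^1$ functions $u=h(|z|)$, where $z=H^{1/2}x$. For such $u$, the average of $|\nabla u|^2=h'(|z|)^2z^\top Hz/|z|^2$ over a sphere is $h'(|z|)^2\operatorname{tr}H/d$. A standard Gaussian restricted to a ball has spectral gap at least $1$ (Brascamp and Lieb, 1976). By Theorem 2(c),
$$\lim_{s\to\infty}t_{\rm rel}(sJ_*)\le\frac d{\operatorname{tr}H}.$$
The smallest curvature is thus replaced by the average curvature. On $\mathbb R^d$, Lelièvre et al. (2013) obtain the rate $\operatorname{tr}H/d$ with a constant matrix computed from $H$.

For posterior means there is also a rate. For $v\in\mathbb R^d$, the matrix $\Xi=xv^\top-vx^\top$ is a control field, and $g_\Xi=(d-1)\,v^\top Hx$. By (2.19), every linear observable has $\sigma^2_{g,sJ_*}=O(s^{-2\theta})$.

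## 4 Concluding Remarks

For $d\ge4$, nothing is lost in the limit of large strength by designing an admissible field from the constraint set alone. For $d=3$ something is always lost. The field $J_*$ is assembled from the blocks of Wang et al. (2025), with three changes. All coordinate triples are used, each triple has its own potential, and the potentials oscillate on infinitely many scales.

These are statements about the continuous-time dynamics. The exponent $\theta$ that we obtain is very small, and we make no claim about the cost of a discretization.

Two questions on regularity remain open. In dimension four, universal fields exist in $C^\beta$ for $\beta<1/2$ and do not exist in $C^{1,\alpha}$, and we do not know the threshold. In dimensions $d\ge5$, we do not know whether a smooth field can be universal.

## Appendix A Summary of Notations

| Notation | Description |
|---|---|
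| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_\mu$ | Norms of $L^2(K,dx)$ and $L^2(\mu)$ |
| $[v]_\tau$, $S_\tau$ | Cross-product matrix on the triple $\tau$, and $[\nabla f]_\tau$ |
| $b$, $b^{(j)}$ | The drift $-J_*\nabla f$ and its first $j$ generations |
| $\rho_j$, $k_j$, $a_j$ | Brick size, frequency in brick units, amplitude |
| $n_j$ | Size of the kick in wavelengths, at unit drift speed |
| $\mathcal N_{J,f}$, $\mathcal N_f$ | Functions conserved by $b_J$, and functions with $\nabla f\wedge\nabla u=0$ |

## Appendix B Proofs of Technical Lemmas

### B.1 Proof of Lemma 2

Let $i=1$, and let $l_0$ be an integer nearest to $z_1/20$. For $l\ge0$, the line $z+te$ meets the hyperplane with first coordinate $20(l_0+l)$ at a time $|t|\le40\sqrt d\,(l+1)$.

Divide the last $d-1$ coordinates of the intersection point by $20$ and subtract $(l_0+l)^2\kappa$. The result has the form $\xi+l\eta-l^2\kappa$, where $\xi$ and $\eta$ do not depend on $l$. We need this vector to be within $r/20$ of $\mathbb Z^{d-1}$.

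For fixed $l$, this condition defines an open set of pairs $(\xi,\eta)$ in the torus $\mathbb T^{2(d-1)}$. By Weyl's equidistribution theorem for polynomials, these sets cover the torus as $l$ ranges over $\mathbb N$. By compactness finitely many of them suffice, which bounds $l$. ∎

### B.2 Proof of Lemma 3

We drop the index $j$. The part of $K$ outside the inner cubes of the retained bricks has measure $O(1/n)$. Consider a retained brick containing a point where $|(\nabla f)_\tau|\ge1/n$. Let $S_0$ be the value of $S_\tau$ at that point, so that its operator norm is at least $1/n$. It suffices to show that $|b|\le1/k$ on at most a fraction $O(1/n)$ of this brick.

In the brick coordinate $z$, the set $\{|S_0z|<n^{-2}\}$ lies in a slab of width $2/n$. Cut each line parallel to the first axis at the points where $kz_1^2/2\in2\pi\mathbb Z$. Call a resulting segment *good* if it lies in the inner cube and contains a point $z^0$ with $|z^0_1|\ge1/n$ and $|S_0z^0|\ge n^{-2}$.

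A segment containing a point with $|z_1|\ge1/n$ has length $O(n/k)$, and $|z_1|$ varies on it by a factor of at most $2$. So the good segments cover all but a fraction $O(1/n)$ of the brick.

On a good segment, (2.6) and the bound $1/k\le an^{-21}$ give
$$b=\text{constant}+a\cos(k|z|^2/2)\,S_0z^0+O(an^{-10}).$$
At the points of the segment where $|b|\le1/k$, the cosine is therefore confined to an interval of length $O(n^{-8})$. The phase runs through one period, at a speed that varies by a factor of at most $2$. Hence these points fill a fraction $O(n^{-4})$ of the segment. ∎

### B.3 Proof of Lemma 4

Let $\xi(t)=\Phi_t(z)$ and $\eta(t)=\Phi^0_t(z)$ for $0\le t\le4$. Since $|F-e|+|F_0-e|\le Cn^{-8}$, both curves equal $z+te+O(n^{-8})$ and stay in $B(0,3)$.

*Step 1: The phase is convex.* Put $\varphi=|\xi|^2/2$ and $\varphi_0=|\eta|^2/2$. Because $S(z)z\cdot z=0$, the oscillating part of $F$ drops out of $\varphi'$:
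$$\varphi'=\xi\cdot F_0(\xi)=\xi\cdot e+\xi\cdot(F_0(\xi)-e).$$
Hence $\varphi'$ is Lipschitz, $\varphi'(t)=t+z\cdot e+O(n^{-8})$, and $\varphi''=1+O(n^{-8})$ a.e. So $\varphi$ has a unique minimum point $t_*\in[1,3]$, and $\xi(t_*)=z^\perp+O(n^{-8})$. The same holds for $\varphi_0$ and $\eta$, with minimum point $t_0$.

*Step 2: Stationary phase.* The function $v=S(\xi)\xi$ has bounded Lipschitz norm, and $v(t_*)=S_0z^\perp+O(n^{-8})$. Let
$$Z(t)=Ak^{-1/2}\int_0^t\cos(k\varphi)\,v\,dt'.$$
If an interval $\mathcal I\subset[0,4]$ has distance at least $r$ from $t_*$, one integration by parts gives $|\int_{\mathcal I}e^{\mathrm ik\varphi}v|\le C/(kr)$. Taking $r=k^{-1/2}$ and $r=k^{-1/4}$, we obtain
$$|Z(t)|\le CA/k\ \text{ for all }t,\qquad|Z(t)|\le CAk^{-5/4}\ \text{ for }t\le t_*-k^{-1/4}. \tag{B.1}$$

To evaluate $Z(4)$, take $r=n^2k^{-1/2}$. The two outer intervals contribute $O(An^{-2}/k)$. On the middle interval put $t=t_*+\varsigma k^{-1/2}$ with $|\varsigma|\le n^2$. There
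$$k\varphi=k\varphi(t_*)+\varsigma^2/2+O(n^{-4}),\qquad v=S_0z^\perp+O(n^{-8}).$$
Since $\int_{-n^2}^{n^2}e^{\mathrm i\varsigma^2/2}d\varsigma=\sqrt{2\pi}\,e^{\mathrm i\pi/4}+O(n^{-2})$ and $A\le n^2$,
$$Z(4)=\sqrt{2\pi}\,\frac Ak\cos\Big(k\varphi(t_*)+\frac\pi4\Big)S_0z^\perp+O(1/k). \tag{B.2}$$

*Step 3: Comparison of the flows.* We have
$$\xi(t)-\eta(t)=Z(t)+\int_0^t\big(F_0(\xi)-F_0(\eta)\big)\,dt'.$$
Gronwall's inequality and (B.1) give $|\xi-\eta|\le CA/k$. It follows that
$$|\xi-\eta-Z|\le Cn^{-8}A/k\le Cn^{-6}/k. \tag{B.3}$$
Moreover $|\varphi'-\varphi_0'|\le C|\xi-\eta|$, so $|t_0-t_*|\le CA/k\le k^{-1/4}$. For $t\le t_*+k^{-1/4}$, (B.1) and (B.3) yield
$$|\varphi(t)-\varphi_0(t)|\le C\int_0^t|\xi-\eta|\,dt'\le C\big(n^{-6}/k+Ak^{-5/4}\big)\le Cn^{-6}/k .$$
Both minima are attained in this range. Hence $k\varphi(t_*)+\pi/4=\vartheta(z)+O(n^{-6})$. Together with (B.2) and (B.3), this proves (2.9).

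*Step 4: Dependence on the starting point.* Gronwall's inequality gives (2.10), and it does so at every time $t\le4$. Evaluating at the minimum point $t_0$ belonging to $z$,
$$\frac{\vartheta(z')-\vartheta(z)}k\le\frac{|\Phi^0_{t_0}(z')|^2-|\Phi^0_{t_0}(z)|^2}2=z^\perp\cdot(z'-z)+O\big(n^{-8}|z'-z|+|z'-z|^2\big).$$
Exchanging $z$ and $z'$ gives the reverse inequality, and (2.11) follows. ∎

### B.4 Proof of Lemma 5

Put
$$\mathcal D=k^{-1}\|\nabla U\|_{L^2(B)}+\|F\cdot\nabla U-\mathrm i\omega'U\|_{L^2(B)}.$$
On $V_{2/5}$ define
$$X(z)=\frac1k\Big(\frac{\pi z^\perp}{|z^\perp|^2}+2\sqrt{2\pi}\,A\,S_0z^\perp\Big),\qquad\Gamma(z)=z+X(z),\qquad W=U\circ\Gamma-U .$$
We have $\|X\|_{C^1}\le CA/k$. So $\Gamma$ maps $V_{2/5}$ injectively into $V_{1/2}$, with Jacobian close to $1$.

*Step 1: Pairs of trajectories that merge.* Since $S_0z^\perp\cdot z^\perp=0$, (2.11) gives $\vartheta(\Gamma z)=\vartheta(z)+\pi+O(n^{-6})$. By (2.9) and (2.10),
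$$\Phi_4(\Gamma z)-\Phi_4(z)=2\sqrt{2\pi}\,\frac Ak\big(1-\cos\vartheta(z)\big)S_0z^\perp+O(1/k).$$
This difference is $O(1/k)$ on the set $E=\{z\in V_{2/5}:1-\cos\vartheta(z)\le1/A\}$.

*Step 2: $W$ is small on $E$.* The flow $\Phi_t$ preserves volume, and
$$U\circ\Phi_4-e^{4\mathrm i\omega'}U=\int_0^4e^{\mathrm i\omega'(4-t)}\,(F\cdot\nabla U-\mathrm i\omega'U)\circ\Phi_t\,dt .$$
The left side therefore has norm at most $4\mathcal D$ in $L^2(V_{1/2})$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla U|\mathbf 1_B$, so that $\|\mathcal M\|_{L^2}\le C\|\nabla U\|_{L^2(B)}$. For $p,p'\in B(0,3)$ with $|p-p'|\le1$, the pointwise Sobolev inequality (see Hajłasz, 1996) states that
$$|U(p)-U(p')|\le C|p-p'|\big(\mathcal M(p)+\mathcal M(p')\big).$$
Apply this with $p=\Phi_4(z)$ and $p'=\Phi_4(\Gamma z)$ for $z\in E$, and change variables. We obtain $\|W\|_{L^2(E)}\le C\mathcal D$.

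*Step 3: $W$ is small everywhere.* By (2.11), $\vartheta$ increases along lines parallel to $y_0$ at a rate between $k/3$ and $2k$. So on each such segment $\mathcal I\subset V_{2/5}$ of length $20/k$, the phase runs through a full period, and $E$ occupies a fraction at least $cA^{-1/2}$ of $\mathcal I$. The fundamental theorem of calculus gives
$$\int_{\mathcal I}|W|^2\le CA^{1/2}\int_{\mathcal I\cap E}|W|^2+Ck^{-2}\int_{\mathcal I}|\nabla W|^2 .$$
Cover each chord of $V_{1/4}$ parallel to $y_0$ by disjoint segments of this kind, and integrate over the chords. Since $\|\nabla W\|_{L^2(V_{2/5})}\le C\|\nabla U\|_{L^2(B)}$,
$$\|W\|_{L^2(V_{1/4})}\le CA^{1/4}\mathcal D. \tag{B.4}$$

*Step 4: From the difference to the derivative.* Write $W(z)=\int_0^1X(z)\cdot\nabla U(z+tX(z))\,dt$. For each $t$, change variables to $z+tX(z)$. This gives
$$\int\zeta W\,dz=\int\zeta\,X\cdot\nabla U\,dz+O\big(A^2k^{-2}\|\zeta\|_{\rm Lip}\|\nabla U\|_{L^2(B)}\big).$$
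Since $A^2\le k$, the error term is at most $C\|\zeta\|_{\rm Lip}\mathcal D$. So is the contribution of the first summand of $X$. By (B.4),
$$\frac Ak\Big|\int\zeta\,S_0z^\perp\cdot\nabla U\,dz\Big|\le C\|\zeta\|_{\rm Lip}A^{1/4}\mathcal D .$$
The lemma follows because $A\ge n/C_0$. ∎

## References

G. Alberti, G. Crippa and A. L. Mazzucato. Loss of regularity for the continuity equation with non-Lipschitz velocity field. *Annals of PDE* 5, 2019.

P. Ali, X. Wang, Y. Wang and L. Zhu. Accelerating non-smooth and heavy-tailed sampling. arXiv:2610.11139, 2026.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 1976.

S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry* 59, 2018.

A. Christie, Y. Feng, G. Iyer and A. Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168, 2023.

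P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš. Diffusion and mixing in fluid flow. *Annals of Mathematics* 168, 2008.

G. Csató, B. Dacorogna and O. Kneuss. *The Pullback Equation for Differential Forms*. Birkhäuser, 2012.

H. Du, Q. Feng, C. Tu, X. Wang and L. Zhu. Non-reversible Langevin algorithms for constrained sampling. arXiv:2501.11743, 2025.

A. B. Duncan, T. Lelièvre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *Journal of Statistical Physics* 163, 2016.

Y. Feng, L. Li, J.-G. Liu and X. Xu. Accelerating sampling via asymptotic relaxation enhancing flows. arXiv:2604.23981, 2026.

B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu. The behavior of the spectral gap under growing drift. *Transactions of the American Mathematical Society* 362, 2010.

L. Galeati and M. Gubinelli. Mixing for generic rough shear flows. arXiv:2107.12115, 2021.

P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis* 5, 1996.

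C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating diffusions. *Annals of Applied Probability* 15, 2005.

T. Lelièvre, F. Nier and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *Journal of Statistical Physics* 152, 2013.

L. Rey-Bellet and K. Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. *Nonlinearity* 28, 2015a.

L. Rey-Bellet and K. Spiliopoulos. Variance reduction for irreversible Langevin samplers and diffusion on graphs. *Electronic Communications in Probability* 20, 2015b.

Y. Solomon and B. Weiss. Dense forests and Danzer sets. *Annales Scientifiques de l'École Normale Supérieure* 49, 2016.

Y. Wang, C. Tu, X. Wang and L. Zhu. Accelerating constrained sampling: a large deviations approach. arXiv:2506.07816, 2025.

Q. J. Zhu, Y. Marzouk, K. Spiliopoulos and B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.
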